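\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\poly}{\operatorname{poly}}

\title{A Note on Computing Small Isolating Sets\\ with Near-Linearly Many Queries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The isolating set lemma computes the minimum isolating sets of a symmetric submodular function on $n$ elements with $\tO(n^2)$ value queries, however small these sets are. We show that all minimum isolating sets with at most $k$ elements can be computed together, for any number of terminals, with $\tO(nk^7)$ queries. The algorithm is exact and deterministic, and the bound does not depend on the function values. As applications, we find small minimum terminal cuts and list all small extreme sets with $\tO(n\poly(k))$ queries.
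\end{abstract}

\section{Introduction}

Let $f$ be a symmetric submodular function on an $n$-element set $V$, given by a value oracle, and let $R\subseteq V$ be a set of terminals. The minimum isolating set $S_v$ of $v\in R$ is the cheapest set that contains $v$ and no other terminal. Mukhopadhyay and Nanongkai \cite{MN21} and, independently, Chekuri and Quanrud \cite{CQ21} compute all the sets $S_v$ by extending the isolating cut lemma of Li and Panigrahi \cite{LP20}. Their algorithm has two steps. The first confines the sets $S_v$ to disjoint regions, using $\lceil\log_2|R|\rceil$ calls to submodular function minimization (SFM) on $V\setminus R$. The second makes one call inside each region. With the algorithm of Ene and Nguyen \cite{EN26} for SFM, the total is\footnote{$\tO(\cdot)$ hides factors polylogarithmic in $n$.} $\tO(n^2)$ queries.

In \cite{MN21} the lemma is used to find a non-trivial minimizer of size about $k$ from about $n/k$ random terminals. An average region then has about $k$ elements, and so does the set being sought, but the first step costs the same for every $k$. This raises a question: \emph{are small isolating sets cheaper to compute than large ones?}

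For a single terminal the answer is yes. Graur, Jiang and Sidford \cite{GJS23} give a randomized algorithm with $\tO(n\poly(k))$ queries for SFM under the promise that some minimizer has at most $k$ elements. This does not combine with the isolating set lemma. One run per terminal costs $\tO(|R|\,n\poly(k))$ queries. The calls in the first step violate the promise, because their minimizers contain the isolating sets of about half of the terminals. Pseudo-polynomial algorithms \cite{ALS20} help only for small integer values. To our knowledge, no bound of the form $n^{2-\Omega(1)}$ was known for general $f$ and $R$, even for large constant $k$.

We show that all minimum isolating sets of size at most $k$ can be found with $\tO(nk^7)$ queries in total. This is near-linear for polylogarithmic $k$, and improves on $\tO(n^2)$ for $k\le n^{1/7-\Omega(1)}$. The starting observation is that the first step does not need a minimizer. It only needs a set that contains certain small sets and avoids certain others. Our main technical result, the \emph{separation lemma}, finds such a set for an arbitrary submodular function, with no promise about its minimizers.

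The proof builds on the framework of \cite{GJS23}. From there we take the use of a first-order method with truncated subgradients, run to accuracy $1/\poly(k)$, to learn implications between elements. The use of such implications goes back to \cite{IFF01} (see also \cite{DVZ21}), and the way we extend a function from the sets that respect them is standard \cite{Sch00,GJS23}. What is new is that there is no sparse optimum against which to measure progress. We analyze one sequence of orderings separately for each of the many small sets, and show that every implication found is valid both for the sets to be contained and for the sets to be avoided.

\paragraph{Organization.} Section \ref{sec:main} states the main theorem, derives it from the separation lemma, and proves that lemma. Section \ref{sec:steiner} treats non-trivial minimizers and minimum terminal cuts with a small side. Section \ref{sec:extreme} lists all small extreme sets, which requires no promise on $f$.

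\section{Isolating sets of small size}\label{sec:main}

Throughout, $n\ge2$ and $1\le k\le n$. We write $Y+x$ and $Y-x$ for $Y\cup\{x\}$ and $Y\setminus\{x\}$, and $c(Y)=\sum_{x\in Y}c_x$ for a vector $c$. For a set function $g$ let $g(Z\mid Y)=g(Y\cup Z)-g(Y)$. Submodularity means that $g(Z\mid Y)\ge g(Z\mid Y')$ whenever $Y\subseteq Y'$ and $Z\cap Y'=\emptyset$.

As in \cite{MN21}, $S_v$ is the inclusion-wise minimal minimizer of $f$ among the sets $X$ with $X\cap R=\{v\}$. It is unique, because these minimizers are closed under intersection. Our main result is the following.

\begin{theorem}[Isolating set lemma for small sets]\label{thm:main}
There is a deterministic algorithm that, given a symmetric submodular function $f:2^V\to\mathbb R$, a set $R\subseteq V$ with $|R|\ge2$, and $k$, outputs pairwise disjoint sets $X_v$, $v\in R$, such that
\begin{enumerate}
\item $X_v\cap R=\{v\}$ for every $v\in R$, and
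\item $X_v=S_v$ for every $v\in R$ with $|S_v|\le k$.
\end{enumerate}
It makes $O(nk^7\log^2n\log|R|)$ queries and $\poly(n)$ arithmetic operations and comparisons.
\end{theorem}

\begin{remark}
Nothing is assumed about the terminals with $|S_v|>k$. The algorithm does not identify them, and their sets $X_v$ need not be optimal. We have not optimized the exponent of $k$.
\end{remark}

The small sets that the first step has to respect are of two kinds.

\begin{definition}[Attracting and repelling sets]
Let $g:2^E\to\mathbb R$ be submodular. A set $A\subseteq E$ is \emph{attracting} if $g(A)<g(Y)$ for all $Y\subsetneq A$. A set $B\subseteq E$ is \emph{repelling} if $g(E\setminus B)\le g(Y)$ for all $Y\supseteq E\setminus B$.
\end{definition}

\begin{theorem}[Separation lemma]\label{thm:sep}
There is a deterministic algorithm that, given $k$ and a submodular function $g:2^E\to\mathbb R$ with $|E|\le n$, outputs a set $X\subseteq E$ such that
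\begin{enumerate}
\item $X$ contains every attracting set of size at most $k$,
\item $X$ is disjoint from every repelling set of size at most $k$, and
\item if the minimal minimizer of $g$ has size at most $k$, then $X$ is that minimizer.
\end{enumerate}
It makes $O(|E|\,k^7\log^2n)$ queries and $\poly(n)$ arithmetic operations and comparisons.
\end{theorem}

\begin{remark}
The algorithm cannot work by finding the small attracting sets. The function $g(Y)=|Y|(k-|Y|)$ has no nonempty attracting set of size at most $k$. Lowering its value by $1$ on one hidden $k$-set keeps it submodular and makes that set attracting. So merely deciding whether such a set exists takes $\Omega(\binom nk)$ queries.
\end{remark}

We first derive the main theorem from the separation lemma.

\begin{proof}[Proof of Theorem \ref{thm:main}]
We follow the two steps of \cite{LP20,MN21}, with Theorem \ref{thm:sep} in place of SFM. Let $E=V\setminus R$, and give the terminals distinct binary labels of length $\lceil\log_2|R|\rceil$.
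\begin{description}
\item[Step 1.] For each bit $i$, let $R_i$ be the set of terminals whose $i$-th bit is $0$. Apply Theorem \ref{thm:sep} to $g_i(Y)=f(R_i\cup Y)$ on $E$, and let $Y_i$ be the output. Let $U_v$ be the set of elements that lie on the same side as $v$ of every set $R_i\cup Y_i$.
\item[Step 2.] For each $v\in R$, apply Theorem \ref{thm:sep} to $Y\mapsto f(Y+v)$ on $U_v-v$. Let $X_v$ be the output together with $v$.
\end{description}
The sets $U_v$ are pairwise disjoint and $U_v\cap R=\{v\}$. This gives the first property and the query bound. For the second property we use the following claim.

\begin{claim}\label{clm:region}
Suppose that $X\cap R=\{v\}$, that $|X|\le k$, and that $f(X)<f(Y)$ whenever $v\in Y\subsetneq X$. Then $X\subseteq U_v$.
\end{claim}

To prove it, let $X'=X-v$ and $v\in T\subseteq R$. For $Y\subsetneq X'$, submodularity gives
\[
f(T\cup X')-f(T\cup Y)\le f(X)-f(Y+v)<0.
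\]
If $v\in R_i$, the choice $T=R_i$ shows that $X'$ is attracting for $g_i$, so $X'\subseteq Y_i$. Otherwise take $T=R\setminus R_i$. By symmetry $g_i(E\setminus Y)=f(T\cup Y)$, so $X'$ is repelling for $g_i$ and $X'\cap Y_i=\emptyset$. The claim follows.

If $|S_v|\le k$, the claim gives $S_v\subseteq U_v$. Then $S_v-v$ is the minimal minimizer of the function in Step 2, and so $X_v=S_v$.
\end{proof}

We now turn to Theorem \ref{thm:sep}. Let $\cA$ be the family of attracting sets of size at most $k$. Let $\cB$ be the family of repelling sets $B$ such that $|B|\le k$ or $E\setminus B\in\cA$. The minimal minimizer of $g$ is attracting and its complement is repelling. It therefore suffices to find a set that contains every $A\in\cA$ and avoids every $B\in\cB$. The algorithm does not know these two families.

\paragraph{The state.}
The algorithm maintains a set $P\subseteq E$ of accepted elements, a set $N\subseteq E\setminus P$ of undecided elements, a digraph on $N$, and a vector $b\in\mathbb R_{\ge0}^N$. A subset of $N$ is \emph{closed} if no arc leaves it. For $p\in N$, let $D_p$ be the set of elements reachable from $p$, including $p$, and let $C_p\subseteq D_p$ be the strong component of $p$. We keep two invariants.
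\begin{itemize}
\item[(I1)] For each $A\in\cA$, we have $A\subseteq P\cup N$ and $A\cap N$ is closed. For each $B\in\cB$, we have $B\cap P=\emptyset$ and $N\setminus B$ is closed.
\item[(I2)] The function $\bar g(Y)=g(Y\mid P)-b(Y)$ is non-increasing on closed sets.
\end{itemize}
Initially $P=\emptyset$, $N=E$, there are no arcs, and $b_x=\max\{0,g(x\mid\emptyset)\}$. Let $Y^\circ$ denote the largest closed subset of $Y\subseteq N$, and define
\[
h(Y)=g(Y^\circ\mid P)+b(Y\setminus Y^\circ)=\bar g(Y^\circ)+b(Y).
\]
One evaluation of $h$ takes $O(1)$ queries.

\begin{claim}\label{clm:ext}
The function $h:2^N\to\mathbb R$ is submodular, $h(\emptyset)=0$, and $h(x\mid Y)\le b_x$ for all $x$ and $Y$. For $A\in\cA$ and $B\in\cB$, the set $A\cap N$ is attracting for $h$ and the set $B\cap N$ is repelling for $h$.
\end{claim}

\begin{proof}
We have $(Y\cap Y')^\circ=Y^\circ\cap Y'^\circ$ and $(Y\cup Y')^\circ\supseteq Y^\circ\cup Y'^\circ$. So the first sentence follows from the submodularity of $\bar g$ and (I2). Also $h(Y)\ge g(Y^\circ\mid P)$, with equality for closed $Y$. If $Y\subsetneq A\cap N$ and $Z=(A\cap N)\setminus Y^\circ$, then by (I1)
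\[
h(A\cap N)-h(Y)\le g(Z\mid P\cup Y^\circ)\le g(Z\mid A\setminus Z)<0.
\]
If $N\setminus B\subseteq Y\subseteq N$ and $Z=Y^\circ\cap B$, then $Y^\circ=(N\setminus B)\cup Z$, and
\[
h(Y)-h(N\setminus B)\ge g(Z\mid P\cup(N\setminus B))\ge g(Z\mid E\setminus B)\ge0.\qedhere
\]
\end{proof}

The state changes through four operations.
\begin{itemize}
\item \emph{Add an arc $p\to q$.} This is allowed if every $A\in\cA$ containing $p$ contains $q$, and every $B\in\cB$ containing $q$ contains $p$.
\item \emph{Accept $p$:} move $D_p$ from $N$ to $P$. This is allowed if $p$ lies in no $B\in\cB$.
\item \emph{Reject $p$:} delete from $N$ all elements that can reach $p$. This is allowed if $p$ lies in no $A\in\cA$.
\item \emph{Refresh $p$:} set $b_p\leftarrow\max\{0,h(p\mid D_p-p)\}$. By Claim \ref{clm:ext}, this does not increase $b_p$.
\end{itemize}
The first three preserve (I1) by the conditions under which they are allowed. They preserve (I2) because a new closed set, together with any elements just accepted, was closed before. For a refresh, note that $(D_p-p)^\circ=D_p\setminus C_p$, and hence
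\begin{equation}\label{eq:refresh}
h(p\mid D_p-p)=g\bigl(C_p\mid P\cup(D_p\setminus C_p)\bigr)-b(C_p-p).
\end{equation}
One can pass from a closed set to any closed superset through closed sets, adding one strong component at a time. A refresh affects only the step that adds $C_p$, and $D_p\setminus C_p$ is present before that step. By submodularity and \eqref{eq:refresh}, the step increases $g$ by at most the new value of $b(C_p)$. So (I2) is preserved.

The goal is to reach a state with $b=0$. Then $h$ is non-increasing, and we output
\begin{equation}\label{eq:output}
X=P\cup\{x\in N: h(x\mid N-x)<0\}.
\end{equation}
This set is correct. If $x\in A\cap N$ with $A\in\cA$, then $h(x\mid N-x)\le h(x\mid (A\cap N)-x)<0$. If $x\in B\cap N$ with $B\in\cB$, then $h(N-x)\le h(N\setminus B)\le h(N)$.

\paragraph{One phase.}
A phase is given a scale $L>0$ with $L\ge\max_x b_x$. It marks elements for acceptance or rejection and proposes arcs. The state, and hence $h$, stays fixed during the phase. Until the end of the proof of Claim \ref{clm:arcs}, we write $A$ and $B$ for $A\cap N$ and $B\cap N$. The parameters are
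\begin{gather*}
\varepsilon=\frac{L}{12k},\qquad \delta=\frac{\varepsilon}{3k},\qquad \beta=\frac{\delta}{8n},\qquad K=2kL,\qquad \eta=\frac{\delta}{4KL},\\
\ell=\lceil\ln n\rceil,\qquad H=\frac{3\ell}{\eta},\qquad \tau=\frac{\ell}{\eta^2KL}=41472\,k^5\ell .
\end{gather*}
They satisfy $\eta K\le1$, $2\beta\le\eta KL$, and $H+K\le4\ell/\eta=\delta\tau$. Call $x\in N$ \emph{active} if $b_x>\beta/n$, and \emph{top} if $b_x>L/2$.

The phase keeps a partition of $N$ into sets $N_+,I,F,N_-$. The elements of $N_+$ are marked for acceptance, and those of $N_-$ for rejection. At the start, $F$ is the set of active elements, $I=N\setminus F$ is given a fixed order, and each $x\in F$ has height $z_x=0$. The following steps are repeated $\tau$ times.
\begin{description}
\item[Step A.] While $h(I\mid N_+)<-n\beta$, find an $x\in I$ whose marginal value, given $N_+$ and its predecessors in $I$, is below $-\beta$, and move it to $N_+$.
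\item[Step B.] Order $N$ as follows: first $N_+$, then $I$, then $F$ by non-increasing height, then $N_-$. Let $W_x$ be the set of predecessors of $x$, and let $\gamma_x=h(x\mid W_x)$. For each $x\in F$, compute $c_x=\max\{\gamma_x,-K\}$ and set $z_x\leftarrow z_x-c_x$.
\item[Step C.] Move each $x\in F$ with $z_x>H$ to $N_+$, and each $x\in F$ with $z_x<-H$ to $N_-$.
\end{description}
In Step A the average marginal value over $I$ is below $-\beta$. Repeatedly keeping the half with the smaller average finds $x$ with $O(\log n)$ queries. Step B takes $O(1+|F|)$ queries, since $\gamma_x$ is computed only for $x\in F$.

A superscript $t$ refers to Step B of iteration $t$, and we put $c_x^t=0$ for $x\notin F^t$. Every $x\in I^t$ has $\gamma^t_x\le\beta/n$, and $\gamma^t(I^t)\ge-n\beta$ by Step A. As $(n+1)\beta\le\delta$, we get
\begin{equation}\label{eq:idle}
-\delta\le\gamma^t(Y)\le\beta\qquad\text{for all }Y\subseteq I^t.
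\end{equation}
Moreover $-K\le c^t_x\le L$, so no height ever exceeds $H+K\le\delta\tau$ in absolute value. Hence
\begin{equation}\label{eq:avg}
\Bigl|\frac1\tau\sum_{t=1}^\tau c^t(Y)\Bigr|\le\delta|Y|\qquad\text{for all }Y\subseteq N.
\end{equation}

\begin{claim}\label{clm:marks}
No element of a set $B\in\cB$ enters $N_+$, and no element of a set $A\in\cA$ enters $N_-$.
\end{claim}

\begin{proof}
We argue by induction over the moves. We use that $e^a\le1+a+a^2$ for $|a|\le1$, and that $c^2\le KL-(K-L)c$ for $-K\le c\le L$.

Fix $B$, and assume that $B\cap N_+=\emptyset$ so far. For any order of $N$ with marginal values $\gamma$, and any initial segment $Z$ of $B$ in that order, submodularity gives $\gamma(Z)\ge h(Z\mid N\setminus B)\ge0$. If Step A moved some $x\in B$, then the elements of $B\cap I$ up to $x$ would form an initial segment with $\gamma(Z)<-\beta+\beta$. So this does not happen.

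In Step B, every initial segment $Z$ of $B\cap F$ satisfies $c(Z)\ge\gamma(Z)\ge-\gamma(B\cap I)\ge-\beta$. Let $\psi_x=e^{\eta z_x}$ and $\Phi=\sum_{x\in B\cap F}\psi_x$. The weights $\psi_x$ are non-increasing along the order, so summation by parts gives $\sum_{x\in B\cap F}\psi_xc_x\ge-\beta\Phi$. After the heights are updated, the potential is
\begin{align*}
\sum_{x\in B\cap F}\psi_xe^{-\eta c_x}
&\le(1+\eta^2KL)\Phi-\eta\bigl(1+\eta(K-L)\bigr)\sum_{x\in B\cap F}\psi_xc_x\\
&\le(1+\eta^2KL+2\eta\beta)\Phi\le(1+2\eta^2KL)\Phi .
\end{align*}
Step C only removes terms. Thus $\Phi\le ne^{2\ell}\le e^{\eta H}$ at all times, and no height in $B$ exceeds $H$.

Now fix $A$, and assume that $A\cap N_-=\emptyset$ so far. A final segment $Z$ of $A\cap F$ is then a final segment of $A$, so $\gamma(Z)\le h(Z\mid A\setminus Z)\le0$. If $c=\gamma$ on $Z$, then $c(Z)\le0$. Otherwise some entry of $Z$ was truncated, and
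\begin{equation}\label{eq:trunc}
c(Z)\le-K+(k-1)L=-(k+1)L.
\end{equation}
So $c(Z)\le0$ in both cases. This time let $\psi_x=e^{-\eta z_x}$ and $\Phi=\sum_{x\in A\cap F}\psi_x$. These weights are non-decreasing along the order, so $\sum_{x\in A\cap F}\psi_xc_x\le0$, and
\[
\sum_{x\in A\cap F}\psi_xe^{\eta c_x}\le(1+\eta^2KL)\Phi+\eta\bigl(1-\eta(K-L)\bigr)\sum_{x\in A\cap F}\psi_xc_x\le(1+\eta^2KL)\Phi.
\]
As before, no height in $A$ falls below $-H$.
\end{proof}

\paragraph{Proposing arcs.}
After the last iteration, consider each top element $p$ that is unmarked. It belonged to $F$ throughout. Put $D=D_p-p$ and $a^t(W)=\max\{h(p\mid D\cup W),\,c_p^t\}$. Define
\[
w_q^t=a^t(W_q^t)-a^t(W_q^t+q)\quad\text{for }q\in W_p^t,\qquad w_q^t=0\quad\text{for all other }q\in N.
\]
Thus $w_q^t\ge0$ measures how much $q$ lowers the marginal value of $p$ in the $t$-th order, and $w^t$ vanishes on $D_p$. Since $h(p\mid D\cup W_p^t)\le\gamma_p^t\le c_p^t$, telescoping gives
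\begin{equation}\label{eq:total}
h(p\mid D)-c_p^t\le w^t(N)\le L-c_p^t.
\end{equation}
For $q\in W_p^t\setminus D$, dropping the maximum and exchanging the roles of $p$ and $q$ gives
\begin{equation}\label{eq:swap}
w_q^t\le h(q\mid D\cup W_q^t)-h(q\mid D_p\cup W_q^t)\le h(q\mid W_q^t)-h(q\mid D_p\cup W_q^t).
\end{equation}
Let $w=\frac1\tau\sum_tw^t$. Let $\hat w$ be the same average with every entry $w_q^t\le\varepsilon$ replaced by $0$, so that $w_q-\varepsilon\le\hat w_q\le w_q$. \emph{The phase proposes the arc $p\to q$ for every unmarked $q$ with $\hat w_q>\varepsilon$.}

To compute $\hat w$, note that $a^t$ is non-increasing along the prefixes of $W_p^t$. Recursively bisect every interval over which it drops by more than $\varepsilon$. At each depth there are at most $w^t(N)/\varepsilon$ such intervals, so this finds all entries above $\varepsilon$ with $O((1+w^t(N)/\varepsilon)\log n)$ queries. By \eqref{eq:avg} and \eqref{eq:total}, the total for $p$ is $O(\tau k\log n)$.

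\begin{claim}\label{clm:arcs}
\leavevmode
\begin{enumerate}
\item Every proposed arc is allowed.
\item Let $A\in\cA$ contain a top element $p$ with $h(p\mid D_p-p)-h(A)>L/2$. Then some element of $A$ enters $N_+$, or some arc $p\to q$ with $q\notin D_p$ is proposed.
\end{enumerate}
\end{claim}

\begin{proof}
Let $p$ be an unmarked top element and let $A\in\cA$ contain it, so that $D_p\subseteq A$. Fix an iteration $t$ and omit its superscript from $W$, $\gamma$ and $c$. Let $G$ be a prefix of the order with $A\cap N_+^t\subseteq G\subseteq N_+^t$, and let $Z=A\setminus G$. By Claim \ref{clm:marks}, $Z\subseteq I^t\cup F^t$. Also $h(Z\mid G)\le h(Z\mid A\setminus Z)\le0$. We show that
\begin{equation}\label{eq:key}
w^t\bigl(N\setminus(G\cup A)\bigr)+\min\{L,-h(Z\mid G)\}\le\delta-2c(A).
\end{equation}
If an entry of $A\cap F^t$ was truncated, then the left side is at most $(L+K)+L=2(k+1)L$ by \eqref{eq:total}, and \eqref{eq:key} follows from \eqref{eq:trunc}. Otherwise we use the telescoping identity
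\[
\sum_{q\notin G\cup Z}\bigl[h(q\mid W_q)-h(q\mid W_q\cup Z)\bigr]=h(Z\mid G)-\gamma(Z).
\]
Each term is non-negative. By \eqref{eq:swap} it is also at least $w_q^t$, because $D_p\subseteq G\cup Z\subseteq W_q\cup Z$. So the left side of \eqref{eq:key} is at most $-\gamma(Z)$, which is at most $\delta-c(A)$ by \eqref{eq:idle}. The proof of Claim \ref{clm:marks} showed that $c(A)\le0$, and \eqref{eq:key} follows.

By \eqref{eq:avg}, the average over $t$ of the right side of \eqref{eq:key} is at most $(2k+1)\delta\le\varepsilon$.

\emph{Part 1.} Take $G=N_+^t$. An unmarked $q\notin A$ lies outside $G\cup A$ for every $t$, so $w_q\le\varepsilon$ and $p\to q$ is not proposed. Thus no proposed arc leaves a set of $\cA$. This also handles the sets $B\in\cB$ whose complement is in $\cA$.

Now let $B\in\cB$ have size at most $k$, let $q\in B$ be unmarked, and suppose that $p\notin B$. Then $D_p\subseteq N\setminus B$ by (I1). By Claim \ref{clm:marks}, the set $Z'=B\cap(I^t\cup F^t)$ is an initial segment of $B$, and it contains $q$. Using \eqref{eq:swap} and then \eqref{eq:idle},
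\[
w_q^t\le\sum_{x\in Z'}\bigl[h(x\mid W_x)-h(x\mid W_x\cup(N\setminus B))\bigr]=\gamma(Z')-h(Z'\mid N\setminus B)\le c(B)+\beta.
\]
Averaging gives $w_q\le k\delta+\beta\le\varepsilon$, so again $p\to q$ is not proposed.

\emph{Part 2.} Suppose that no element of $A$ enters $N_+$. Then all of $A$ is unmarked, and we may take $G=\emptyset$ for every $t$. Averaging \eqref{eq:key} and using $\varepsilon<L$ gives $w(N\setminus A)-h(A)\le\varepsilon$. By \eqref{eq:avg} and \eqref{eq:total},
\[
w(A)\ge h(p\mid D)-\delta-h(A)-\varepsilon>L/2-2\varepsilon\ge4k\varepsilon.
\]
Hence some $q\in A$ has $w_q>4\varepsilon$. This $q$ lies outside $D_p$ and has $\hat w_q>\varepsilon$.
\end{proof}

It remains to put the phases together.

\begin{proof}[Proof of Theorem \ref{thm:sep}]
The algorithm works in stages. If $b=0$ or $N=\emptyset$, it outputs the set \eqref{eq:output}. Otherwise it starts a stage by setting $L=\max_xb_x$, and repeats the following as long as $N$ has a top element.
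\begin{enumerate}
\item Run a phase at scale $L$ and add the proposed arcs.
\item Accept the elements of $N_+$ and then reject those of $N_-$, skipping any that have left $N$.
\item Refresh, one at a time, the top elements of this phase that remain in $N$.
\item Reject every remaining element that has been top in $3k$ phases, counted over all stages.
\end{enumerate}

\emph{Correctness.} By Claims \ref{clm:marks} and \ref{clm:arcs}, only the last rule needs justification. Fix $A\in\cA$ and $p\in A$, where $A$ again denotes the full subset of $E$. While $p\in N$, the sets $P$, $P\cup D_p$ and $C_p$ only grow. Indeed, nothing in $D_p\subseteq A$ is rejected, and a path between two remaining elements cannot pass through an accepted closed set. So the positive integer
\[
\Gamma=|A\cap P|+|A\cap(P\cup D_p)|+|C_p|\le3k
\]
never decreases. We show that it increases between consecutive refreshes of $p$, where the initialization counts as a refresh. It follows that $p$ cannot be in $N$ after being top in $3k$ phases.

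Consider a phase in which $p$ is top. Let $P_0$ and $b^0$ be the values of $P$ and $b$ at the previous refresh of $p$, and suppose that $\Gamma$ has not changed since then. Then $A'=A\cap N$, $D_p$ and $C_p$ have not changed either. Let
\[
\Delta=g\bigl(C_p\mid P_0\cup(D_p\setminus C_p)\bigr)-g\bigl(C_p\mid P\cup(D_p\setminus C_p)\bigr).
\]
Since $b_p>0$, it equals the right side of \eqref{eq:refresh} evaluated at $P_0$ and $b^0$. As $b\le b^0$, we get $h(p\mid D_p-p)\ge b_p-\Delta$. Next, write $g(A'\mid P)$ as the sum of the successive marginal values of $D_p\setminus C_p$, $C_p$ and $A'\setminus D_p$. None of the three increases when $P_0$ is replaced by $P$, and the second drops by $\Delta$. Together with Claim \ref{clm:ext} for the earlier state, this gives
\[
h(A')=g(A'\mid P)\le g(A'\mid P_0)-\Delta\le-\Delta.
\]
Thus $h(p\mid D_p-p)-h(A')\ge b_p>L/2$. By Claim \ref{clm:arcs}, either an element of $A'$ is accepted or $D_p$ grows. In both cases $\Gamma$ increases before $p$ is refreshed.

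\emph{Complexity.} Each element is top in at most $3k$ phases. So there are at most $3k|E|$ phases, and the number of operations is polynomial in $n$. Since $b$ never increases, an element that is top in the last phase of a stage was top in all its phases. Hence a stage has at most $3k$ phases. The scale $L$ at least halves from one stage to the next.

Fix $x\in E$. The entry $b_x$ takes at most $3k+1$ values, and $x$ is active only when $b_x\le L<288k^2n^2b_x$. For each value this happens in $O(\log n)$ stages. So $x$ is active in $O(k^2\log n)$ phases, and costs $O(\tau)$ queries in each. Every phase has an active element, so this also covers the $O(1)$ further queries per iteration. The element $x$ is found by Step A at most once, since it is then accepted. Finally, the arcs out of $x$ are computed at most $3k$ times, with $O(\tau k\log n)$ queries each time. The total is $O(\tau k^2\log n)=O(k^7\log^2n)$ queries per element.
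\end{proof}

\section{Application I: Small terminal cuts}\label{sec:steiner}

A set $X$ is a \emph{terminal cut} for $R$ if $\emptyset\ne X\cap R\ne R$. For $R=V$, a minimum terminal cut is a non-trivial minimizer of $f$. The reductions of \cite{MN21,CQ21}, combined with \cite{EN26}, solve these problems with $\tO(n^2)$ queries.

\begin{lemma}\label{lem:steiner}
Let $f$ be symmetric submodular, and suppose that some minimum terminal cut for $R$ has at most $k$ elements. Then a minimum terminal cut can be found deterministically with $\tO(nk^9)$ queries. If $|R|\ge2k$, one can be found with high probability with $\tO(nk^7)$ queries.
\end{lemma}

\begin{remark}
The dependence on $n$ is optimal up to logarithmic factors. Take $f(Y)=|Y|(n-|Y|)$ and lower it by $1$ on a hidden singleton and on its complement. The result is symmetric submodular, and finding its non-trivial minimizer takes $\Omega(n)$ queries.
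\end{remark}

For the deterministic bounds, here and in the next section, we replace sampling by the standard device of residue classes. Let $\Pi$ be the set of the first $2k\lceil\log_2n\rceil$ primes, and let $\rho=\max\Pi=O(k\log^2n)$. A positive integer below $n$ has at most $\log_2n$ prime divisors, so the following holds.
\begin{itemize}
\item[($*$)] If $v\in X\subseteq\{1,\dots,n\}$ and $|X|\le k$, then for more than half of the primes $r\in\Pi$, no other element of $X$ is congruent to $v$ modulo $r$.
\end{itemize}

\begin{proof}[Proof of Lemma \ref{lem:steiner}]
Let $X$ be a minimum terminal cut with $|X|\le k$. Call $R'\subseteq R$ \emph{good} if $|R'|\ge2$ and $X\cap R'$ is a single element $v$. Every isolating set for $R'$ is a terminal cut for $R$. So if $R'$ is good, the minimum isolating set of $v$ with respect to $R'$ lies inside $X$ and has value $f(X)$, and Theorem \ref{thm:main} finds it. We run that theorem on a list of sets $R'$ that includes a good one, and return the cheapest set found.

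If $|R|<2\rho$, fix $u_0\in R$ and list all pairs $\{u_0,u\}$ with $u\in R-u_0$. One of them is separated by $X$. Otherwise number the terminals $1,\dots,|R|$ and list all residue classes modulo all primes in $\Pi$. Each class has at least two elements, and one is good by ($*$). In both cases the list has $\tO(k^2)$ sets.

For the randomized bound we sample as in \cite{MN21}. Let $j=|X\cap R|$, so that $j\le k\le|R\setminus X|$. Keep each terminal independently with a probability in $(\frac1{4j},\frac1{2j}]$. With probability at least $1/8$, exactly one terminal of $X$ is kept. Independently, with probability at least $1-e^{-1/4}$, a terminal outside $X$ is kept. It thus suffices to list $O(\log n)$ samples at each rate $2^{-i}$ with $2\le 2^i<4k$.
\end{proof}

\section{Application II: Small extreme sets}\label{sec:extreme}

A nonempty set $X\subsetneq V$ is \emph{extreme} if $f(X)<f(Y)$ for every nonempty $Y\subsetneq X$. Nagamochi \cite{Nag10} lists all extreme sets of a symmetric submodular function on $n$ elements deterministically with $O(n^3)$ queries; see \cite{IK26} for a recent treatment. After merging $V\setminus U$ into one element, his algorithm lists the extreme sets inside any $U\subseteq V$ with $O(|U|^3)$ queries. We combine it with Step 1 of Theorem \ref{thm:main}.

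\begin{lemma}\label{lem:extreme}
For every symmetric submodular function, all extreme sets with at most $k$ elements can be listed deterministically with $\tO(nk^9)$ queries.
\end{lemma}

\begin{remark}
Consider a family of proper subsets of $V$ that is closed under taking subsets and whose members have size at most $k$. An inclusion-wise minimal minimizer of $f$ among its nonempty members is extreme. So Lemma \ref{lem:extreme} also solves this minimization problem exactly. Goemans and Soto \cite{GS13} use $O(n^3)$ queries for it, without a bound on the sizes.
\end{remark}

\begin{proof}[Proof of Lemma \ref{lem:extreme}]
We maintain a set $V'\subseteq V$, initially $V$, such that every extreme set of size at most $k$ that is not contained in $V'$ has been listed. Each round at least halves $m=|V'|$.

Number the elements of $V'$ as $1,\dots,m$. For each $r\in\Pi$ and each nonempty residue class $Z\subseteq V'$ modulo $r$, run Step 1 with the terminals $Z\cup(V\setminus V')$. (If there is only one terminal, its region is $V$.) This gives a region $U_{v,r}\subseteq V'$ for each $v\in V'$ and $r\in\Pi$. Call the pair $(v,r)$ \emph{small} if $|U_{v,r}|\le4\rho$. For each small pair, list the extreme sets of size at most $k$ inside $U_{v,r}$ by Nagamochi's algorithm. Then remove from $V'$ every $v$ such that $(v,r)$ is small for at least half of the primes $r\in\Pi$.

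To check the invariant, let $X\subseteq V'$ be an extreme set of size at most $k$ that contains a removed element $v$. By ($*$), there is a prime $r$ such that $(v,r)$ is small and the class of $v$ modulo $r$ contains no other element of $X$. Claim \ref{clm:region} gives $X\subseteq U_{v,r}$, so $X$ has been listed.

To check progress, fix $r$. The regions from one class are disjoint subsets of $V'$, so $\sum_{v\in V'}|U_{v,r}|\le rm\le\rho m$. Hence at most $m/4$ of the pairs $(v,r)$ are not small. Summing over $r$, at most $m/2$ elements have such a pair for more than half of the primes, and only these stay in $V'$.

There are $O(\log n)$ rounds. Each makes $\tO(k^2)$ runs of Step 1, costing $\tO(nk^7)$ queries each, and at most $m|\Pi|$ runs of Nagamochi's algorithm, costing $\tO(k^3)$ queries each.
\end{proof}

\end{document}
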